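\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\mathbf{e}}

\title{Below the Square-Root Barrier for Log-Determinant Relaxations\\
of 0/1 D-optimality and Maximum-Entropy Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural bound for 0/1 D-optimality, and the linx and BQP bounds for
maximum-entropy sampling, maximize the log-determinant over a convex set of
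positive-semidefinite matrices of order $m$. We study algorithms whose
iterations, as in ADMM, solve a least-squares problem over the feasible set.
If the optimal matrix is at most $\kappa$ times the starting matrix, then
$\tilde O(\min\{m^{1/3},(m\kappa)^{1/5}\})+O(\log\log(1/\epsilon))$ iterations
give duality gap $\epsilon$. Path following has a square-root dependence on $m$.
Both exponents are optimal on diagonal instances, among deterministic algorithms
that see the feasible set only through separable least-squares problems.
For selecting $s$ of $n$ points, we obtain a randomized algorithm that computes
the natural bound in $n^{2.58}\,\mathrm{polylog}(1/\epsilon)$ arithmetic
operations. With the same fast matrix multiplication, standard interior-point
methods have worst-case exponent about $2.87$. The same holds for the linx bound
when $s/n$ is bounded away from $0$ and $1$. Along any branch-and-bound dive,
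the warm-started natural bound takes $O(\log n+\log\log(1/\epsilon))$ iterations
per node on average.
\end{abstract}

\section{Introduction}

Experimental design gives rise to two closely related NP-hard subset-selection
problems. In 0/1 D-optimality (D-Opt), we choose $s$ of $n$ points in
$\mathbb{R}^m$ to maximize the determinant of their information matrix; see
\cite{PFL}. In the maximum-entropy sampling problem (MESP), we choose an
order-$s$ principal submatrix of largest determinant from an order-$n$
covariance matrix; see \cite{FL}. Both are solved exactly by branch-and-bound
(B\&B), with a convex relaxation at every node.

Ponte, Fampa, Lee and Xu \cite{PFLX} proposed solving these relaxations by the
Alternating Direction Method of Multipliers (ADMM). For the natural and linx
bounds, their iteration consists of a box-constrained least-squares problem and
an eigendecomposition. They reported large speed-ups for the natural bound, and
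a further sixfold gain from warm starts on one dive. They also noted that
standard theory does not guarantee fast convergence of their algorithms.

We ask how many iterations of this kind are needed, when the norm in the
least-squares problem may be rescaled as the algorithm proceeds. The answer is
polynomially smaller than the square root familiar from interior-point theory.
The reason is that every feasible matrix is positive semidefinite. A feasible
step can therefore be very long only in directions where it enlarges the current
matrix, and such steps cannot occur often.

\medskip
\noindent{\bf Brief literature review.}
Interior-point methods compute the natural and linx bounds with
$\tilde O(\sqrt n)$ linear systems \cite{NN,VBW}. The proximal Newton method uses
the same subproblem as we do, and its general iteration bound is linear in the
initial optimality gap \cite{TKC15}. Its path-following version depends on the
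square root of the barrier parameter, which here is $m$ \cite{TKC14}. The
first-order methods of \cite{CCLY,ZF} have data-independent bounds that are
polynomial in $1/\epsilon$. For continuous D-optimal design, \cite{LYJGH} reaches
high accuracy after an identification phase whose length depends on the instance.

Cube-root bounds obtained by tracking the optimal value of a least-squares
problem go back to \cite{CKMST}, for approximate maximum flow; see also
\cite{EV,ABS}. Closest to our \S\ref{sec:newton} is Vladu's amortized analysis
\cite{Vladu}, which gives $\tilde O(n^{1/3})$ interior-point iterations for two
problems on M-matrices. We borrow the idea of using the least-squares value as a
potential. We need no sign pattern, and the feasible set is an arbitrary compact
convex set of positive-semidefinite matrices. In \S\ref{sec:admm} we use the
device of contracting the feasible set toward the current point (cf.\ \cite{DN}),
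and the ADMM contraction bound of \cite{GB}. Our lower bound is a
resisting-oracle argument in the sense of \cite{NY}.

\medskip
\noindent{\bf Organization and contributions.}
In \S\ref{sec:setup}, we put the natural, linx and BQP bounds in a common form,
with a parameter $\kappa$ that depends only on $n$ and $s$. Let
\[
\T(m,\kappa):=\min\{m^{1/3},\,(m\kappa)^{1/5}\}.
\]
In \S\ref{sec:newton}, we show that the projected Newton method, damped by the
spectral norm of its step, needs only $\tilde O(m^{1/3})$ iterations
(Theorem~\ref{thm:newton}). It has no parameter to tune. In \S\ref{sec:admm}, we
precede it by a periodically rescaled ADMM and obtain $\tilde O(\T(m,\kappa))$
iterations (Theorem~\ref{thm:main}). In \S\ref{sec:lower}, we prove that
$\Omega(\T(m,\kappa))$ iterations are necessary for deterministic algorithms that
use a separable least-squares oracle on diagonal instances
(Theorem~\ref{thm:lower}). In \S\ref{sec:cons}, we show that for the natural and
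linx bounds the saving in iterations is also a saving in worst-case arithmetic,
and we analyze warm starts along B\&B dives. In \S\ref{sec:next}, we discuss what
remains open. The factorization bound for MESP is not covered, and we report no
numerical experiments.

\medskip
\noindent{\bf Notation.}
We write $\mathbb{S}^m$, $\mathbb{S}^m_+$ and $\mathbb{S}^m_{++}$ for the
symmetric, positive-semidefinite and positive-definite matrices of order $m$.
The log-determinant is $\ldet$, the trace inner product is $\bullet$, and the
Hadamard product is $\circ$. The Frobenius and spectral norms are $\|\cdot\|_F$
and $\|\cdot\|_2$, and $\lambda_i$ is the $i$-th greatest eigenvalue. The all-one
vector is $\e$, and $\e_i$ is a standard unit vector. We put $a_+:=\max\{a,0\}$.
Logarithms are natural, $\tilde O$ hides logarithmic factors, and
$0<\epsilon\le1$.

\section{The Relaxations and Their Least-Squares Subproblem}\label{sec:setup}

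Let $\K\subset\mathbb{S}^m_+$ be compact and convex, and let
$M_0\in\K\cap\mathbb{S}^m_{++}$ be given. We consider
\begin{equation}\label{P}\tag{P}
\max\{\ldet M : M\in\K\}.
\end{equation}
Let $M^*$ be the optimal solution, and let $\kappa\ge1$ be a known number with
$M^*\preceq\kappa M_0$. Throughout,
\[
\ell:=\lceil\log(m\kappa)\rceil+2 .
\]
An \emph{iteration} consists of $O(1)$ matrix products and eigendecompositions,
and the solution of
\begin{equation}\label{LS}\tag{LS}
\min\bigl\{\|M^{-1/2}YM^{-1/2}-T\|_F^2 : Y\in\K\bigr\}
\end{equation}
for one choice of $M\in\mathbb{S}^m_{++}$ and $T\in\mathbb{S}^m$. These
computations are exact until \S\ref{sec:arith}.

\subsection{The natural, linx and BQP bounds}\label{sec:bounds}

Let $\mathcal{X}:=\{x\in[0,1]^n:\e^\top x=s\}$, with $0<s<n$, and let
$x^0:=(s/n)\e$.

The \emph{natural bound} has $\K=\{M(x):x\in\mathcal{X}\}$, where
$M(x):=\sum_i x_iv_iv_i^\top$, the $v_i$ span $\mathbb{R}^m$, and $s\ge m$. With
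$M_0:=M(x^0)$, we can take $\kappa=n/s$. So $m\kappa\le n$.

The \emph{linx bound} \cite{linx} has, up to an affine change of the objective,
the same form with $m=n$ and $M(x):=\gamma C\Diag(x)C+\Diag(\e-x)$. Here
$C\in\mathbb{S}^n_+$ and $\gamma>0$ are fixed. We can take
$\kappa=n/\min\{s,n-s\}$.

For these two bounds, \eqref{LS} is the $x$-update of \cite{PFLX} with two
changes: the norm is rescaled, and $\e^\top x=s$ is kept as a constraint.

The \emph{BQP bound} \cite{BQP} has $m=n$ and
\[
\K=\{\gamma C\circ X+\Diag(\e-x):\ \e^\top x=s,\ X\e=sx,\ \diag(X)=x,\
X\succeq xx^\top\}.
\]
We start at the average $(x^0,X^0)$ of the binary feasible points. Then
$X^0\succeq\frac{s(n-s)}{n(n-1)}I$, while $X\preceq sI$ for every feasible $X$.
By the Schur product theorem, we can take $\kappa=n^2$. Here \eqref{LS} is a
semidefinite least-squares problem.

\subsection{Measuring progress}

For $M\in\K\cap\mathbb{S}^m_{++}$, let $B:=M^{-1/2}M^*M^{-1/2}$, and define
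\[
g(M):=\ldet B,\qquad \Phi(M):=\Tr B-m,\qquad
G(M):=\max_{Y\in\K}\,M^{-1}\bullet Y-m .
\]
The optimality gap is $g$. The computable duality gap, obtained from the dual
matrix $M^{-1}$, is $G$; it is the certificate used in \cite{PFLX}. The
intermediate quantity $\Phi$ appears only in the analysis. Note that
$g(M_0)\le m\log\kappa$ and $\Phi(M_0)\le m\kappa$.

\begin{lemma}\label{lem:basic}
If $b_1,\dots,b_m$ are the diagonal entries of $B$ in any orthonormal basis, then
\begin{equation}\label{eq:growth}
\sum_i\frac{(b_i-1)^2}{b_i}\le\Phi .
\end{equation}
Moreover, $0\le g\le\Phi\le G\le m(\Phi+\sqrt\Phi)$.
\end{lemma}

\begin{proof}
Optimality of $M^*$ gives $(M^*)^{-1}\bullet Y\le m$ for all $Y\in\K$. With $Y=M$,
we get $\Tr B^{-1}\le m$. The diagonal entries of $B^{-1}$ are at least $1/b_i$.
Hence $\sum_i(b_i-2+1/b_i)\le\Tr B-m$, which is \eqref{eq:growth}.

The inequalities $0\le g\le\Phi\le G$ are immediate. Let $\beta:=\lambda_1(B)$.
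Since $M^{-1}\preceq\beta(M^*)^{-1}$, we have $G\le m(\beta-1)$. By
\eqref{eq:growth}, $(\beta-1)^2\le\Phi\beta$, and so $\beta-1\le\Phi+\sqrt\Phi$.
\end{proof}

\section{A Newton Method with Spectral Damping}\label{sec:newton}

The scaled feasible steps at $M$ form the convex set
\[
\U(M):=\{M^{-1/2}YM^{-1/2}-I : Y\in\K\}.
\]
It contains $0$ and $B-I$, and each of its members is $\succeq-I$. Maximizing the
second-order model $\Tr U-\frac12\|U\|_F^2$ over $\U(M)$ is the same as solving
\eqref{LS} with $T=2I$. Our iteration is
\begin{equation}\label{eq:newton}
U:=\argmin_{U'\in\U(M)}\|U'-I\|_F,\qquad
\eta:=\frac1{1+7\|U\|_2},\qquad
M^+:=M^{1/2}(I+\eta U)M^{1/2}.
\end{equation}
Then $M^+\in\K\cap\mathbb{S}^m_{++}$. We write $g^+:=g(M^+)$ and
$\Phi^+:=\Phi(M^+)$, and
\[
r:=\|U\|_2,\qquad \nu:=\|U\|_F^2,\qquad \Lambda:=U\bullet B .
\]
The eigenvalues of $U$ are $u_i\ge-1$. We will use the identity
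$\eta/(1-\eta r)=1/(1+6r)$.

\subsection{Progress in one step}

\begin{lemma}\label{lem:gain}
We have $\Tr U\ge\nu$, $\Lambda\ge\Phi+\nu$, and $g-g^+\ge\frac\eta2\Tr U$.
Moreover, $r\le\sqrt m$, and $r\le4\sqrt\Phi$ when $\Phi<1/16$.
\end{lemma}

\begin{proof}
The projection satisfies $(I-U)\bullet(U'-U)\le0$ for all $U'\in\U(M)$. The
choices $U'=0$ and $U'=B-I$ give the first two inequalities. For $0\le a<1$ and
$z\ge-a$, we have $\log(1+z)\ge z-z^2/(2(1-a))$. Thus
\[
g-g^+=\sum_i\log(1+\eta u_i)\ge\eta\Tr U-\frac{\eta\nu}{2(1+6r)}
\ge\frac\eta2\Tr U .
\]
From $\nu\le\Tr U\le\sqrt{m\nu}$, we get $r\le\sqrt m$. Finally,
$r^2/(1+7r)\le\eta\Tr U\le2\Phi$. If $\Phi<1/16$, this forces $r<1$, and then
$r^2\le16\Phi$.
\end{proof}

\begin{lemma}\label{lem:contract}
We have $\Phi^+\le\min\{1-\eta/2,\ 10r\}\,\Phi$.
\end{lemma}

\begin{proof}
First, we claim that for $u\ge-1$ and $\delta>-1$,
\begin{equation}\label{eq:scalar}
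|u|\,\delta_+\le u\delta+2u^2+\frac{2\delta^2}{1+\delta}.
\end{equation}
This is clear if $u\delta\ge0$. If $u>0>\delta$, it follows from
$u|\delta|\le u^2+\delta^2$. If $u=-a<0<\delta$, it says that
$a\delta\le a^2+\delta^2/(1+\delta)$. This holds because $a\le1$ and
\[
(1+\delta)(a^2-a\delta)+\delta^2=a^2+(1-a)\delta(\delta-a)\ge a^2-a^2/4 .
\]

Now work in an eigenbasis of $U$, and let $b_i=1+\delta_i$ be the diagonal entries
of $B$. We have $\sum_iu_i\delta_i=\Lambda-\Tr U\le\Lambda-\nu$. Summing
\eqref{eq:scalar}, and using \eqref{eq:growth} and Lemma~\ref{lem:gain}, gives
\[
\sum_i|u_i|(\delta_i)_+\le\Lambda+\nu+2\Phi\le3\Lambda .
\]
Hence $\sum_iu_i^2b_i\le\nu+3r\Lambda\le\Lambda-\Phi+3r\Lambda$. Therefore
\begin{align*}
\Phi^+=\sum_i\frac{b_i}{1+\eta u_i}-m
&=\Phi-\eta\Lambda+\sum_i\frac{\eta^2u_i^2b_i}{1+\eta u_i}\\
&\le\Phi-\frac{\eta\,(\Phi+3r\Lambda)}{1+6r}
\le\Bigl(1-\eta\,\frac{1+3r}{1+6r}\Bigr)\Phi .
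\end{align*}
The last factor is at most $1-\eta/2$. It equals $(10r+42r^2)/(1+13r+42r^2)$, so
it is also at most $10r$.
\end{proof}

\subsection{The least-squares residual}

Lemma~\ref{lem:contract} and $r\le\sqrt m$ give the usual square-root rate. To do
better, we show that $r$ cannot often be large. We track the residual
\[
D(M):=\min_{U'\in\U(M)}\|U'-I\|_F^2=m-2\Tr U+\nu\le m .
\]

\begin{lemma}\label{lem:energy}
The quantity $D(M)-D(M^+)+8(g-g^+)$ is nonnegative. If $r>1$, it is at least
$\frac{15}{64}r^2$.
\end{lemma}

\begin{proof}
Reuse $Y:=M^{1/2}(I+U)M^{1/2}\in\K$ as a trial point at $M^+$. The eigenvalues of
$(M^+)^{-1}Y$ are $1+u_i'$, where
\[
u_i':=\frac{(1-\eta)u_i}{1+\eta u_i}.
\]
Because $u_i\ge-1$, we have $|u_i'|\le|u_i|$. Also,
$u_i-u_i'=\eta u_i+\eta u_iu_i'$. By Lemma~\ref{lem:gain},
$\sum_i(u_i-u_i')\le\eta(\Tr U+\nu)\le4(g-g^+)$. Thus
\[
D(M)-D(M^+)\ge\sum_i\bigl((u_i-1)^2-(u_i'-1)^2\bigr)
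\ge\sum_i\bigl(u_i^2-u_i'^2\bigr)-8(g-g^+).
\]
Each term of the last sum is nonnegative. If $r>1$, then $u_i=r$ for some $i$. For
this index, $0\le u_i'=7r^2/(1+8r)\le7r/8$.
\end{proof}

\begin{theorem}\label{thm:newton}
Let $L:=\log(2+\Phi(M_0))$. Started at $M_0$, iteration \eqref{eq:newton} reaches
$G\le\epsilon$ in
\[
O\bigl(L+g(M_0)^{1/3}L^{2/3}+\log\log(4m/\epsilon)\bigr)
\]
steps. In particular, $O(m^{1/3}\ell+\log\log(4/\epsilon))$ steps suffice.
\end{theorem}

\begin{proof}
Let $\tau$ be the first index with $\Phi_\tau\le1/3200$. It is finite by
Lemmas~\ref{lem:gain} and \ref{lem:contract}, and $\sum_{t<\tau}\eta_t=O(L)$.
Steps with $r_t\le1$ have $\eta_t\ge1/8$, so there are $O(L)$ of them before
$\tau$.

Let $J:=\{t<\tau:r_t>1\}$. For $t\in J$ we have $1/r_t\le8\eta_t$, so
$\sum_{t\in J}1/r_t=O(L)$. By Lemma~\ref{lem:gain},
$m-D(M_\tau)\le2\Tr U_\tau\le32\Phi_\tau\le1/100$. Summing
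Lemma~\ref{lem:energy} over $t<\tau$ now gives
\[
\sum_{t\in J}r_t^2\le35\,g(M_0)+1 .
\]
By H\"older's inequality,
\[
|J|\le\Bigl(\sum_{t\in J}r_t^2\Bigr)^{1/3}\Bigl(\sum_{t\in J}1/r_t\Bigr)^{2/3}
=O\bigl(L+g(M_0)^{1/3}L^{2/3}\bigr).
\]

For $t\ge\tau$, Lemmas~\ref{lem:gain} and \ref{lem:contract} give
$1600\,\Phi_{t+1}\le(1600\,\Phi_t)^{3/2}$. After $O(\log\log(4m/\epsilon))$
further steps, $\Phi\le(\epsilon/(60m))^2$. Then $G\le\epsilon$ by
Lemma~\ref{lem:basic}.
\end{proof}

\section{An ADMM with Rescaling}\label{sec:admm}

The bound in Theorem~\ref{thm:newton} depends on the initial gap. When $\kappa$ is
small, ADMM can first reduce that gap more cheaply. We run it in rounds, changing
the norm between rounds. In this section,
\[
\eta:=1/\ell\le1/2,\qquad \kappa_k:=\kappa(1-\eta)^{-k}.
\]

\subsection{One round}

Round $k$ starts from $M_k\in\K$ with $M^*\preceq\kappa_kM_k$. It approximates
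\begin{equation}\label{eq:round}
\hat Z:=\argmin\Bigl\{-\ldet Z+\frac1{2\kappa_k}\|Z-I\|_F^2:\
Z\in\K_k\Bigr\},\qquad \K_k:=I+\eta\,\U(M_k),
\end{equation}
by some $X\in\K_k$, and it sets $M_{k+1}:=M_k^{1/2}XM_k^{1/2}\in\K$. Every member
of $\K_k$ is $\succeq(1-\eta)I$, so $M^*\preceq\kappa_{k+1}M_{k+1}$. Define
\[
H:=(1-\eta)g+\tfrac14\eta^2\Phi .
\]

\begin{lemma}\label{lem:round}
Let $g,\Phi,H$ be evaluated at $M_k$, and let $\hat g,\hat\Phi,\hat H$ be
evaluated at $M_k^{1/2}\hat ZM_k^{1/2}$. Then
\[
\hat g\le g,\qquad \hat\Phi\le\ell g+\Phi/8,\qquad \hat H\le e^{-\eta}H .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $I\in\K_k$. Write $\hat Z=I+\eta U$ and
$U^*:=B-I$. Since $B\preceq\kappa_kI$, inequality \eqref{eq:growth} gives
$\|U^*\|_F^2\le\kappa_k\Phi$. Optimality in \eqref{eq:round} then gives
\[
\hat Z^{-1}\bullet(U^*-U)\le\frac\eta{\kappa_k}\,U\bullet(U^*-U)
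\le\frac{\eta}{4\kappa_k}\|U^*\|_F^2\le\frac\eta4\Phi .
\]
Also, $\eta\,\hat Z^{-1}\bullet U=m-\Tr\hat Z^{-1}\le\ldet\hat Z=g-\hat g$. Since
$\hat\Phi=\hat Z^{-1}\bullet(U^*-\eta U)$, we obtain
\[
(1-\eta)\hat g+\eta\hat\Phi\le H .
\]
This implies the second inequality. For the third, we observe that
\[
\hat H\le(1-\eta/2)^2\bigl((1-\eta)\hat g+\eta\hat\Phi\bigr).
\]
Indeed, the two sides agree when $\hat\Phi=\hat g$, the right side grows faster in
$\hat\Phi$, and $\hat\Phi\ge\hat g$. Finally, $(1-\eta/2)^2\le e^{-\eta}$.
\end{proof}

\subsection{The ADMM updates}

Let $\varphi(z):=-\log z$ for $z\ge1/2$, continued to $z<1/2$ by its second-order
Taylor polynomial at $1/2$. Then $0\le\varphi''\le4$. On $\K_k$, the objective of
\eqref{eq:round} agrees with
\[
f(Z):=\Tr\varphi(Z)+\frac1{2\kappa_k}\|Z-I\|_F^2 .
\]
The trace of a convex function is convex. Applying this to $\varphi(z)$ and to
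$2z^2-\varphi(z)$ shows that $f$ is $(1/\kappa_k)$-strongly convex on
$\mathbb{S}^m$, with a $(4+1/\kappa_k)$-Lipschitz gradient. Put $Q:=4\kappa_k+1$,
and choose the penalty parameter $\rho:=\sqrt Q/\kappa_k$. From $Z^0:=I$ and
$\Psi^0:=0$, we iterate
\begin{align*}
X^{t+1}&:=\textstyle\argmin_{X\in\K_k}\|X-Z^t-\Psi^t\|_F,\\
Z^{t+1}&:=\textstyle\argmin_{Z}\bigl\{f(Z)+\frac\rho2\|Z-X^{t+1}+\Psi^t\|_F^2\bigr\},\\
\Psi^{t+1}&:=\Psi^t+Z^{t+1}-X^{t+1}.
\end{align*}
The $X$-update is an instance of \eqref{LS}. As in \cite{PFLX}, the $Z$-update
takes an eigendecomposition, followed by a scalar equation of degree at most two
for each eigenvalue.

\begin{lemma}\label{lem:admm}
For $t\ge0$, we have
$\|X^{t+2}-\hat Z\|_F\le6\kappa_k\sqrt m\,\bigl(1-\frac1{1+\sqrt Q}\bigr)^t$.
\end{lemma}

\begin{proof}
Let $R_f:=2\,\mathrm{prox}_{f/\rho}-\mathrm{Id}$ and
$R_\K:=2\,\mathrm{Proj}_{\K_k}-\mathrm{Id}$. The map $R_\K$ is nonexpansive. We
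use \cite[Theorem~1]{GB}: if $f$ is $a$-strongly convex with $b$-Lipschitz
gradient, and $\rho=\sqrt{ab}$, then $R_f$ is a contraction with factor
$(\sqrt{b/a}-1)/(\sqrt{b/a}+1)$. Here $b/a=Q$.

With $V^t:=X^{t+1}-\Psi^t$, the updates read
\[
V^{t+1}=\tfrac12(V^t+R_\K R_fV^t),\qquad X^{t+2}=\mathrm{Proj}_{\K_k}(R_fV^t).
\]
The first map is a contraction with factor $1-1/(1+\sqrt Q)$. Its fixed point is
$\hat V:=\hat Z+\nabla f(\hat Z)/\rho$, and
$\|X^{t+2}-\hat Z\|_F\le\|V^t-\hat V\|_F$.

It remains to bound the distance from $V^0=I$ to $\hat V$. Comparing $\hat Z$ with
$I$ in \eqref{eq:round} gives
$\|\hat Z-I\|_F^2/(2\kappa_k)\le\ldet\hat Z\le\sqrt m\,\|\hat Z-I\|_F$. So
$\|\hat Z-I\|_F\le2\kappa_k\sqrt m$ and $\|\nabla f(\hat Z)\|_F\le4\sqrt m$. Since
$\rho\ge1/\kappa_k$, the result follows.
\end{proof}

\subsection{The complete algorithm}

\begin{theorem}\label{thm:main}
Let $\K\subset\mathbb{S}^m_+$ be compact and convex. Given
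$M_0\in\K\cap\mathbb{S}^m_{++}$ and $\kappa$ with $M^*\preceq\kappa M_0$, a
deterministic algorithm finds $M\in\K$ with $G(M)\le\epsilon$ in
\[
O\bigl(\T(m,\kappa)\,\ell^3+\log\log(4/\epsilon)\bigr)
\]
iterations.
\end{theorem}

\begin{proof}
If $\kappa\ge m^{2/3}$, we use Theorem~\ref{thm:newton}. Otherwise, let
$\theta:=m^{2/5}\kappa^{-3/5}\in[1,m]$, so that
\[
\sqrt{\kappa\theta}=(m/\theta)^{1/3}=(m\kappa)^{1/5}.
\]
We run $\bar k:=\ell+\lceil\ell\log\theta\rceil=O(\ell^2)$ rounds, and then we
switch to \eqref{eq:newton}. Because $\log\theta\le\ell-1$, we have
$\kappa_k\le\kappa e^{\bar k/(\ell-1)}\le e^4\kappa\theta$ for all $k\le\bar k$.

If $\|X-\hat Z\|_F\le\xi\le1/4$, then
$(1-2\xi)\hat Z\preceq X\preceq(1+2\xi)\hat Z$. So using $X$ in place of $\hat Z$
changes $g$ and $\Phi$ by $O(\xi m\kappa\theta)$. By Lemma~\ref{lem:admm},
$O(\sqrt{\kappa\theta}\,\ell)$ iterations per round make both changes at most
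$1/\bar k$. The rounds thus take $O((m\kappa)^{1/5}\ell^3)$ iterations in total.

By Lemma~\ref{lem:round}, we now have
\[
g_k\le g_0+1,\qquad \Phi_{k+1}\le\ell(g_0+1)+\Phi_k/8+1,\qquad
H_{k+1}\le e^{-\eta}H_k+1/\bar k .
\]
Since $\Phi_0\le m\kappa\le8^\ell$, the middle inequality gives
$\Phi_\ell=O(\ell(g_0+1))$. Hence $H_\ell=O(g_0+1)=O(m\ell)$. The remaining rounds
give
\[
g_{\bar k}\le2H_{\bar k}\le2H_\ell/\theta+2=O(m\ell/\theta).
\]
Also, $\Phi_{\bar k}\le e^4m\kappa\theta$. By Theorem~\ref{thm:newton}, the Newton
method started at $M_{\bar k}$ takes
$O((m/\theta)^{1/3}\ell+\log\log(4/\epsilon))$ steps.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now restrict to diagonal matrices. Then \eqref{P} is the maximization of
$\sum_i\log y_i$ over a convex set $P\subset\mathbb{R}^m_+$. An algorithm knows
$m$, $\kappa$ and a starting point $y^0\in P$. It learns about $P$ only by
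\emph{separable queries}: it chooses $c\in\mathbb{R}^m$ and $w\in\mathbb{R}^m_+$,
and it receives some maximizer over $P$ of
\[
q(y):=\sum_i\bigl(c_iy_i-\tfrac12w_iy_i^2\bigr).
\]
Computation between queries is unrestricted. On diagonal instances, this model
contains the algorithms of \S\S\ref{sec:newton}--\ref{sec:admm}. It also contains
the Frank--Wolfe method, projected Newton methods with any step sizes, and ADMM
with projections onto $P$, for any penalty sequence and diagonal rescaling.

The adversary keeps a polytope $P$ of revealed points, and a simplex
\[
\Sigma(b,\mu,F):=\conv\{b+\mu\e_j:j\in F\}
\]
of points that may yet be feasible. The next lemma answers a query at the cost of
$O(h^2)$ vertices of the simplex and a fraction $O(1/h)$ of its size.

\begin{lemma}\label{lem:adv}
Let $h\ge1$ be an integer, let $N:=64h^2$, and let $|F|>N$ and $\mu>0$. Suppose
that $b$, and each point of the nonempty polytope $P$, is constant on $F$. For
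every separable query $q$, there exist
\begin{itemize}
\item a set $S\subseteq F$ with $|S|\le N+1$, an index $k\in S$, and
$\beta\in\{0,1/(h+1)\}$,
\item a probability vector $p$ supported on $S$, with entries at most $1/h$, and
\item a point $x\in P^+:=\conv(P\cup\{b+\mu p\})$,
\end{itemize}
such that $x$ maximizes $q$ over the convex hull of $P^+$ and
$\Sigma(b+\beta\mu\e_k,\,(1-\beta)\mu,\,F\setminus S)$.
\end{lemma}

\begin{proof}
By compactness, the conclusion is preserved under limits of $(c,w)$. So we may
assume that $w>0$, and that no line contains three of the points $(w_i,c_i)$,
$i\in F$.

\smallskip\noindent\emph{Choice of $p$ and $x$.}
Let $\mathcal{Q}:=\conv\bigl((P\times\{0\})\cup\{(b,1)\}\bigr)$. For a probability
vector $p$ on $F$, the points $x=y+\lambda\mu p$ with $(y,\lambda)\in\mathcal{Q}$
are exactly those of $\conv(P\cup\{b+\mu p\})$. Given $(y,\lambda,p)$, let $y_F$
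be the common value of $y$ on $F$. For $i\in F$, define
\begin{align*}
\bar a_i&:=\nabla q(x)^\top(b-x)+\mu(c_i-w_iy_F),\\
a_i&:=\nabla q(x)^\top(b+\mu\e_i-x)=\bar a_i-\lambda\mu^2w_ip_i .
\end{align*}

A \emph{pattern} is a pair $(R,i_0)$ with $R\subseteq F$, $|R|=N$ and $i_0\in R$.
We call $i_0$ its \emph{peak}. Its probability vector is
\[
\frac{1}{4h}\,\e_{i_0}+\Bigl(1-\frac1{4h}\Bigr)\frac1N\sum_{i\in R}\e_i .
\]
The pattern \emph{fits} $\bar a$ if both of the following hold:
\begin{itemize}
\item[(i)] $\bar a_i\ge\bar a_j$ for all $i\in R$ and $j\in F\setminus R$;
\item[(ii)] either $\min_{i\in R}\bar a_i\le0$, or
$w_i\bar a_{i_0}\le w_{i_0}\bar a_i$ for all $i\in R$.
\end{itemize}
These are closed conditions, and some pattern always fits.

Map $(y,\lambda,p)$ to the product of two sets. The first is the set of maximizers
of $q(y'+\lambda'\mu p)$ over $(y',\lambda')\in\mathcal{Q}$. The second is the
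convex hull of the vectors of the patterns that fit $\bar a$. This correspondence
has a closed graph and nonempty compact convex values. By Kakutani's theorem it
has a fixed point, which we fix from now on. Then $x$ maximizes $q$ over $P^+$. In
particular,
\begin{equation}\label{eq:avg}
\textstyle\sum_ip_ia_i\le0 .
\end{equation}

Let $\alpha$ be the $N$-th greatest of the $\bar a_i$, and let
$S:=\{i\in F:\bar a_i\ge\alpha\}$. Indices with the same value of $\bar a_i$ have
collinear points $(w_i,c_i)$. So $|S|\le N+1$, and at most two sets $R$ satisfy
(i). The vector $p$ is supported on $S$, and $p_i\le1/(4h)+1/N\le1/h$. For
$j\in F\setminus S$, we have $a_j=\bar a_j\le\alpha$. By concavity of $q$, it
remains to choose $k$ and $\beta$ so that
\begin{equation}\label{eq:goal}
(1-\beta)a_j+\beta a_k\le0\qquad\text{for all }j\in F\setminus S .
\end{equation}
If $\alpha\le0$, we take $\beta=0$ and any $k\in S$.

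\smallskip\noindent\emph{Choice of $k$ when $\alpha>0$.}
We take $\beta=1/(h+1)$. For \eqref{eq:goal}, it suffices to find $k\in S$ with
$a_k\le-h\alpha$. Indices with the same ratio $w_i/\bar a_i$ also have collinear
points, so at most four patterns fit. One of them, $(R,i_0)$, has weight at least
$1/4$ in $p$. Hence $p_{i_0}\ge1/(16h)$. Put
$\zeta:=\lambda\mu^2w_{i_0}/\bar a_{i_0}$. By (ii),
\[
a_i\ge(1-\zeta p_i)\,\bar a_i\quad\text{for }i\in R,
\qquad\text{with equality for }i=i_0 .
\]
If $\zeta p_{i_0}\ge h+1$, then $k=i_0$ works. Otherwise,
$\zeta<16h(h+1)\le N/2$. Let $E$ consist of the peaks of all fitting patterns,
together with $S\setminus R$. Then $|E|\le5$, and
\[
0<\sum_{i\in E}p_i\le\frac1{4h}+\frac5N\le\frac1{3h}.
\]
Each $i\in S\setminus E$ lies in $R$ and has $p_i\le1/N$, so $a_i\ge\alpha/2$. By
\eqref{eq:avg}, some $k\in E$ has $a_k\le-(3h-1)\alpha/2\le-h\alpha$.
\end{proof}

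\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$, and suppose that $h:=\lfloor\T(m,\kappa)/15\rfloor\ge1$. There
is a starting point $y^0>0$ with the following property. For every deterministic
algorithm making $h$ separable queries, there are polytopes
\[
y^0\in P\subset P'\subset\{y:0<y\le\kappa y^0\}
\]
for which the same answers are valid, and whose optimal values differ by at least
$45$. Hence $\Omega(\T(m,\kappa))$ separable queries are needed even for additive
error $1$.
\end{theorem}

\begin{proof}
Let $m_1:=130h^3$ and $\sigma:=\max\{1,2211h^2/\kappa\}$. From $h^3\le m/15^3$ and
$h^5\le m\kappa/15^5$, we get $\sigma m_1\le m/2$. Call the first $m_1$
coordinates \emph{active}. Let $y^0$ equal $\sigma$ on the active coordinates and
$1/2$ on the others.

Start with $P:=\{y^0\}$, $b:=\e$, $\mu:=17m_1$, and $F$ the set of active
coordinates. Answer each query by the point $x$ of Lemma~\ref{lem:adv}, and then
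replace
\[
(P,\,b,\,\mu,\,F)\quad\text{by}\quad
(P^+,\ b+\beta\mu\e_k,\ (1-\beta)\mu,\ F\setminus S).
\]
The set $P$ grows, and $\conv(P\cup\Sigma(b,\mu,F))$ shrinks. So all answers stay
valid for every convex set between these two. Throughout the $h$ queries, we have
\[
|F|\ge m_1-h(N+1)\ge m_1/2>N,\qquad \mu\ge17m_1/e>6m_1 ,
\]
and $b$ and the points of $P$ remain constant on $F$. So the lemma applies each
time.

At the end, let $\bar y$ be the barycenter of $\Sigma(b,\mu,F)$, and let
$P':=\conv(P\cup\{\bar y\})$. On $F$ we have $7\le\bar y_i\le35$. Each coordinate
of $b$ is raised at most once, when it leaves $F$. So $\bar y$ and all the added
points $b+\mu p$ have active coordinates in
$[1,\,1+17m_1/h]\subseteq[1,\,2211h^2]$, and other coordinates equal to $1$.
Therefore $y\le\kappa y^0$ on $P'$.

Let $y^*$ maximize $\sum_i\log y_i$ over the convex hull of the added points
$b+\mu p$. Since $y^*\ge\e$, we have
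$\sum_iy^0_i/y^*_i\le\sigma m_1+m/2\le m$. By the first-order condition, $y^*$ is
optimal over all of $P$. It equals $1$ on $F$.

The point $(y^*+\bar y)/2\in P'$ is at least $4$ on $F$. It is at least $y^*/2$ on
the other active coordinates, and it agrees with $y^*$ elsewhere. Its value
exceeds that of $y^*$ by at least
\[
|F|\log4-(m_1-|F|)\log2\ge\tfrac12m_1\log2\ge45 .\qedhere
\]
\end{proof}

\section{Consequences for D-Opt and MESP}\label{sec:cons}

Theorem~\ref{thm:main} and \S\ref{sec:bounds} give the following iteration counts
for all input data. We omit powers of $\log n$ and the additive term
$O(\log\log(4/\epsilon))$.
\begin{center}
\begin{tabular}{l|l}
bound & iterations\\\hline
natural & $\min\{m^{1/3},(mn/s)^{1/5}\}\le n^{1/5}$\\
linx & $\min\{n^{1/3},(n^2/\min\{s,n-s\})^{1/5}\}$\\
BQP & $n^{1/3}$
\end{tabular}
\end{center}
The rest of this section concerns the natural and linx bounds. Both have $m\le n$,
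$\kappa\le n$, and
\[
M(x)=\sum_{i=1}^n\bigl(x_iv_iv_i^\top+(1-x_i)\bar v_i\bar v_i^\top\bigr)
\]
for suitable vectors $v_i$ and $\bar v_i$. For the natural bound, $\bar v_i=0$.

\subsection{Arithmetic cost}\label{sec:arith}

Problem \eqref{LS} has inequality constraints, whereas an interior-point iteration
is a linear system. Nevertheless, both can be solved in $n^{2.373+o(1)}$
operations, up to logarithms of the accuracy. We count operations on real numbers,
including square roots, and we use two randomized algorithms.

The first is from \cite{LSZ}. It applies to
$\min\{c^\top z:Az=b,\ z\in\prod_iK_i\}$ with $O(n)$ variables, where the $K_i$
are compact convex sets of constant dimension with explicit self-concordant
barriers. Suppose that the data and the sets are bounded by $n^{O(1)}$. Then it
finds $z\in\prod_iK_i$ with objective error and equation error at most $\delta$,
in $n^{2.373+o(1)}\log^{O(1)}(1/\delta)$ operations. The second computes a
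symmetric eigendecomposition, with relative backward error $\delta$, within the
same bound \cite{BGKS,Shah}.

\begin{corollary}\label{cor:time}
For the natural and linx bounds, a feasible $x$ with $G(M(x))\le\epsilon$ can be
found, with high probability, in
$\T(m,\kappa)\,n^{2.373+o(1)}\log^{O(1)}(2/\epsilon)$ arithmetic operations. The
exponent of $n$ is below $2.58$ for the natural bound, and for the linx bound when
$s/n$ is bounded away from $0$ and $1$. It is below $2.71$ for the linx bound with
any $s$.
\end{corollary}

\begin{proof}
\emph{Cost of an iteration.} We may use an inverse Cholesky factor in place of
$M^{-1/2}$, as this only changes the orthonormal basis. Throughout the algorithm,
$\Phi=n^{O(1)}$. Since $v_iv_i^\top\preceq nM_0$, Lemma~\ref{lem:basic} gives
$v_i^\top M^{-1}v_i\le n(m+G(M))=n^{O(1)}$, and likewise for $\bar v_i$. The
targets $T$ have norm $n^{O(1)}$, by the proof of Lemma~\ref{lem:admm}.

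So \eqref{LS} has the form $\min\{x^\top Wx+c^\top x:x\in\mathcal{X}\}$, with
$W\succeq0$ and data bounded by $n^{O(1)}$. The matrix $W$ is a signed sum of
Hadamard squares of matrices of inner products of the scaled vectors. Thus $W$ and
$c$ take $O(1)$ matrix products to form.

Factor $W+\delta I=R^\top R$, and introduce $y=Rx$ and the two-dimensional sets
$y_i^2\le t_i\le n^{O(1)}$. The algorithm of \cite{LSZ} now applies. We remove the
error in $\e^\top x=s$ by a change of the same size inside the box. By strong
convexity of \eqref{LS} in the scaled matrix, objective error $\xi^2$ gives
Frobenius error at most $\xi$. Hence each iteration can be done to accuracy $\xi$,
with exact feasibility, in $n^{2.373+o(1)}\log^{O(1)}(1/\xi)$ operations.

\emph{Effect of the errors.} The ADMM map is a contraction, so the accumulated
error in a round is $O(\sqrt Q\,\xi)$. In a Newton step, $I+\eta U\succeq\frac67I$.
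So the computed matrix lies between $(1-O(\xi))M^+$ and $(1+O(\xi))M^+$, where
$M^+$ is the exact successor of the current matrix. This changes $g$, $\Phi$ and
$D$ by at most $\xi n^{O(1)}$. For $D$, note that
$D(M)=\min_{Y\in\K}\sum_i(\lambda_i(M^{-1}Y)-2)^2$, that each eigenvalue changes
by a factor $1+O(\xi)$, and that $D\le m$.

Take $\xi:=(\epsilon/n)^a$ for a large constant $a$. Since
$\eta\ge1/(1+7\sqrt m)$, we still have $\Phi^+\le(1-\eta/4)\Phi$ whenever
$\Phi\ge(\epsilon/(60m))^2$. In particular, there are $O(\sqrt m\log n)$ steps
before the index $\tau$ in the proof of Theorem~\ref{thm:newton}. So the errors in
Lemma~\ref{lem:energy} sum to at most $1$, and the bound on $\tau$ changes only by
a constant factor. After $\tau$ we have $\eta\ge1/8$, and $O(\log(2m/\epsilon))$
further steps suffice.
\end{proof}

With the same matrix-multiplication exponent, $\tilde O(\sqrt n)$ interior-point
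iterations cost $n^{2.873+o(1)}$ when $m$ is of order $n$. For $m$ much smaller
than $n$, methods that exploit the low rank can be cheaper than either bound.

When $s=m$, the constraints $x\le\e$ do not affect the natural bound. So
Corollary~\ref{cor:time} also covers continuous D-optimal design, which is dual to
the minimum-volume centered enclosing ellipsoid problem.

\subsection{Warm-starting within branch-and-bound}

A \emph{dive} is a sequence of B\&B subproblems that begins at the root, each
obtained from its parent by fixing one variable to $0$ or $1$. The choices may be
arbitrary and adaptive.

\begin{theorem}\label{thm:warm}
Suppose that the root has been solved with $G\le\epsilon$. From explicit warm
starts, iteration \eqref{eq:newton} solves all later subproblems of a dive to
$G\le\epsilon$. The average number of iterations per subproblem is
\[
O\bigl(\log n+\log\log(4/\epsilon)\bigr)
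\]
for the natural bound. For the linx bound with fixed $\gamma$, it is
$O(\kappa^{1/3}\log n+\log\log(4/\epsilon))$, where $\kappa=n/\min\{s,n-s\}$.
\end{theorem}

\begin{proof}
Let $x$ be the parent's solution, and let $M:=M(x)$. We may assume that the child
has more than one feasible point. Let $\bar x$ be its feasible point whose free
coordinates are all equal. Every feasible matrix of the child is
$\preceq nM(\bar x)$. If $M(\bar x)$ is singular, the child's bound is $-\infty$
and the dive ends.

Suppose that $x_j$ is fixed to $1$, and that $d\ge1$ ones remain to be chosen. The
free coordinates of $x$ sum to a number in $[d,d+1]$. We scale them to sum to $d$,
obtaining a feasible point $\hat x$ of the child. If $x_j$ is fixed to $0$, we do
the same with $\e-x$, and $d$ is the number of zeros that remain to be chosen. In
both cases, there is a vector $z$ with
\[
M(\hat x)\succeq\theta M-zz^\top,\qquad \theta:=d/(d+1).
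\]
For the natural bound with $x_j$ fixed to $0$, the free coordinates only increase,
so we can take $\theta=1$.

The warm start is $M':=(1-\frac1{2m})M(\hat x)+\frac1{2m}M(\bar x)$. Let $M^*$ be
the child's optimum, and put $\theta':=(1-\frac1{2m})\theta$. Then
$M^*\preceq2mn\,M'$. Also, $M'\succeq\theta'M$ as quadratic forms on $z^\perp$. By
the Courant--Fischer theorem,
\[
\lambda_{i+1}\bigl((M')^{-1}M^*\bigr)\le\lambda_i(M^{-1}M^*)/\theta',
\qquad i=1,\dots,m-1 .
\]
The matrix $M^*$ is feasible for the parent, so $\Tr(M^{-1}M^*)\le m+1$. Hence
$\sum_{i<m}\log\lambda_i(M^{-1}M^*)\le2$, and
\[
g(M')\le\log(2mn)+m\log(1/\theta)+3,\qquad \Phi(M')\le2m^2n .
\]
By Theorem~\ref{thm:newton}, the child takes
$O((1+m/d)^{1/3}\log n+\log\log(4/\epsilon))$ iterations. The term $m/d$ is absent
when $\theta=1$.

Along a dive, the successive fixings to $1$ have $d=s-1,s-2,\dots$. The average of
$(m/d)^{1/3}$ over any initial segment of this list is at most its average over
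$d=1,\dots,s-1$, which is $O((m/s)^{1/3})$. For the natural bound this is $O(1)$,
because $s\ge m$. For the linx bound, the same argument applies to the fixings to
$0$, with $n-s$ in place of $s$.
\end{proof}

\section{Next steps}\label{sec:next}

The factorization bound for MESP replaces $\ldet$ by a spectral function whose
Hessian is discontinuous, and our lemmas do not apply to it. We do not know
whether it can be computed with polynomially fewer than $\sqrt n$ least-squares
problems.

Theorem~\ref{thm:lower} concerns deterministic algorithms, separable queries and
an unknown feasible set. We have not extended it to randomized algorithms or to
general quadratic queries. It also leaves room for methods that use the individual
design vectors. In particular, it remains open whether the natural and linx bounds
can be computed from scratch in essentially matrix-multiplication time.

On the practical side, iteration \eqref{eq:newton} needs a quadratic-programming
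solver and an extreme eigenvalue. Our analysis assumes accurate subproblem
solutions, whereas \cite{PFLX} obtained their best times with one projected
gradient step per subproblem. Experiments are needed to find the best balance
within B\&B.

\end{document}
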